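# THE PREDICTION OF SEQUENCES: VALUES AND WAITING TIMES FOR ALMOST ALL WORDS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A sequence of 0's and 1's is shown, one digit at a time, to a predictor who may call a halt whenever he likes. He loses if the next $k$ digits spell a given word $\delta$. How small can he make his probability of losing against every sequence? How long must he watch in order to come close to this value? We assume throughout that $\delta$ contains both digits.

Blackwell [1] proved that this game has a value and that no prediction method attains it. For $\delta=10$ the value is $1/4$. He reported that an argument of Milnor handles some other words, including those of length at most 3, but that no general procedure was available. His nearly optimal methods for $10$ wait a very long time, and he asked for quicker ones.

We shall attach to each $\delta$ an algebraic number $\rho(\delta)$, defined by at most $k$ explicit polynomial inequalities, and show that the value is at most $\rho(\delta)$. Equality will be proved for the words we call *admissible*. These include all words of length at most 6, all words that cannot overlap themselves, and all but a fraction $k2^{-k/14}$ of the words of length $k$. We do not know whether equality holds for the remaining words.

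For admissible words we also obtain a sharp quantitative counterpart of Blackwell's nonexistence theorem. If $N$ observations are allowed, either as a fixed limit or in expectation, the least possible loss exceeds the value by an amount of exact order $1/\ln^2N$. For words that cannot overlap themselves we find the constant. The long waits are thus unavoidable: when $\delta=10$, a guaranteed loss of $0.251$ requires more than $4\times10^9$ expected observations against some sequence.

Ling [6] determined the value of every prediction game whose payoff depends on two unobserved digits. Related games are studied by Ferguson [4] and Washburn [10], and the choice of when to predict by Drucker [2] and by Qiao and Valiant [8]. Matula's thesis [7] also treats prediction games. We have not been able to consult it, and claim no priority for the values of particular words.

Several ingredients are borrowed. Our prediction method extends Blackwell's method for $10$, and our covers relax his characterization of the chooser's good strategies. The states are those of the Knuth–Morris–Pratt automaton [5]. The inequalities have the form of the local lemma [3], and the constant $(k-1)^{k-1}/k^k$ is familiar from Shearer's work on it [9]. Iteration to a least fixed point is standard for monotone systems [11].

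## II. A SYSTEM ATTACHED TO A WORD

Write $\delta=d_1\cdots d_k$ and $\delta_i=d_1\cdots d_i$. The empty word is $\theta$, and $s\le t$ means that $s$ is a prefix of $t$. A *border* of a word is a nonempty proper prefix that is also a suffix. An integer $e$, $1\le e\le k$, is a *period* if $d_{e+i}=d_i$ for $1\le i\le k-e$.

Call $t$ *blocked* if it ends with $\delta_e$ for some period $e$, and *free* otherwise. If $t$ contains no copy of $\delta$, then $t$ is free exactly when the final copy of $\delta$ in $t\delta$ is the only one.

The *state* $[t]$ is the largest $a\le k$ such that $t$ ends with $\delta_a$. It determines whether $t$ is free, so we may speak of free and blocked states. Put $a*i=[\delta_a\delta_i]$. Then $[t\delta_i]=[t]*i$ and $0*i=i$. Define

$$\rho=\rho(\delta)=\max_x\ \min_{a\text{ free}}\ x_a\prod_{i=1}^{k-1}(1-x_{a*i}),\tag{1}$$

where $x\in[0,1]^{\{0,\dots,k\}}$ vanishes on blocked states. This number is positive, and it is algebraic by the Tarski–Seidenberg theorem. For $\delta=1011$, for instance, the three expressions are $x_0(1-x_1)(1-x_2)$, $x_1(1-x_1)(1-x_2)$ and $x_2(1-x_2)$, so that $\rho=3/16$.

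For $v>0$ and free $a$, let $F_v(x)_a=v\prod_{i=1}^{k-1}(1-x_{a*i})^{-1}$. Define vectors $x^m$ by putting $x^m_a=0$ if $m<0$ or $a$ is blocked, and otherwise

$$x^m_a=v\prod_{i=1}^{k-1}\bigl(1-x^{m-i}_{a*i}\bigr)^{-1}.\tag{2}$$

Write $X_m=x_0^m$ and $x^m(t)=x^m_{[t]}$.

Let $\delta_q$ be the longest prefix of $\delta$ without a border. The prefix ending at the first change of digit has no border, so $q\ge2$. A prefix longer than a period has a border, so every period is at least $q$.

**Lemma 1.** *There are numbers $1=\rho_0>\rho_1>\cdots$, with limit $\rho$, having the following properties. For $v\le\rho_n$ and $m\le n$, the vector $x^m$ is well defined, continuous in $v$, and nondecreasing in $v$ and $m$. Also $x^m_a\le X_m$, and $X_m\le1-v$ for $m<n$. Finally $X_n\le1$, with equality exactly at $v=\rho_n$.*

*At $v=\rho$ the $x^m$ increase to a fixed point $x^*$ of $F_\rho$. It is the coordinatewise least maximizer in (1), and its largest coordinate is $\xi=x_0^*<1$.*

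*Proof:* The assertions of continuity and monotonicity follow from (2) as long as the denominators are positive. Prefixing digits to a blocked word leaves it blocked. Induction on $m$ therefore gives $x^m(st)\le x^m(t)$, and in particular $x_a^m\le X_m$.

Let $z$ be a concatenation of prefixes of $\delta$. If $d_1z$ is blocked and $z$ is not, then $d_1z=\delta_e$ for a period $e\ge q$. The $q$-th digit then lies in one of the prefixes composing $z$, which gives $\delta_q$ a border. This is impossible. So $d_1z$ and $z$ are blocked or free together, and by induction $x^m(d_1z)=x^m(z)$. Hence $x_1^m=X_m$, and (2) yields

$$X_m\ge v/(1-X_{m-1})\qquad(m\ge0).$$

Now $X_0=v$. Inductively, $X_n$ increases strictly from 0 to $\infty$ on $(0,\rho_{n-1})$, and we let $\rho_n$ be the point where it equals 1. The bound $X_m\le 1-v$ follows from the last display.

If $x$ maximizes (1), the expression for $a=0$ shows that $x_a<1$ for $a\ge1$. Also $F_\rho(x)\le x$. So for $v\le\rho$ we have $x^m\le x$ and $X_m\le x_1<1$, whence $\rho<\rho_m$. Conversely, at $v=\lim\rho_n$ the $x^m$ increase to a vector at which every expression in (1) equals $v$. Thus $\lim\rho_n=\rho$, and the remaining assertions follow. ∎

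Let $b(j)$ be the number of borders of $\delta_j$. If $e<k$ is not a period, let $\ell(e)$ be the largest $\ell$ such that $d_{e+i}=d_i$ for all $i\le\ell$. Note that $e+\ell(e)<k$. Put

$$\kappa=\max\bigl\{\,b(\ell(e)+1)\,b(e+\ell(e)+1):\ e\text{ not a period},\ \ell(e)\ge q\,\bigr\},$$

with $\kappa=0$ if there is no such $e$. We call $\delta$ **admissible** if

$$\kappa\xi^2<\rho.$$

Let $R$ be the greatest length of a border of a prefix of $\delta$, or 0 if there is none.

**Theorem 1.** *The word $\delta$ is admissible in each of the following cases:*

*(a) every occurrence of $\delta_q$ in $\delta$, other than the initial one, begins just after position $e$ for some period $e$ (in particular, if $\delta$ has no border);*

*(b) $k\ge14R$;*

*(c) $k\le6$.*

*Condition (b) fails for at most a fraction $k2^{-k/14}$ of the words of length $k$.*

*Proof:* In case (a), $\kappa=0$. In the other cases we may suppose that (a) fails.

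(b) Since $\delta_q$ occurs twice, $R\ge2$ and $k\ge28$. Take $e$ and $\ell=\ell(e)$ as in the definition of $\kappa$. Suppose that two border lengths of $\delta_{\ell+1}$ differ by $p>0$, and that two border lengths of $\delta_{e+\ell+1}$ also differ by $p$. Then $p\le\ell$ and

$$d_{\ell+1}=d_{\ell+1-p}=d_{e+\ell+1-p}=d_{e+\ell+1},\tag{3}$$

contrary to the definition of $\ell$. So the sums of one border length of each word are all distinct, and $\kappa<2R$.

For $i>R$ we have $a*i=i$, whatever $a$ is. We claim that

$$\sum_{R<i<k}\frac{x_i^*}{1-x_i^*}\le1.$$

Otherwise, for $\lambda$ slightly below 1,

$$F_\rho(\lambda x^*)\le x^*\prod_{R<i<k}\frac{1-x_i^*}{1-\lambda x_i^*}\le\lambda x^*,$$

and $\lambda x^*$ would be a smaller maximizer.

The states strictly between $R$ and $k-R$ are free. For every free $a$, every $n$ and every $v\le\rho$,

$$x_a^*\ge\rho\prod_{R<i<k}(1-x_i^*)^{-1}\ge X_n(1-X_n)^R.$$

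Hence $(k-2R-1)X_n(1-X_n)^R\le1$. If $X_n=7/(5k)$, the left side is at least $\frac{23}{28}\cdot\frac75\cdot\frac9{10}>1$. By continuity in $v$, $X_n$ stays below $7/(5k)$, and so $\xi\le7/(5k)$. Therefore $\kappa\xi\le1/5$, while

$$\rho\ge\xi\bigl(1-7/(5k)\bigr)^{k-1}\ge\xi e^{-1.43}>\xi/5.$$

If $R>k/14$, the prefix of length $\lfloor k/14\rfloor+1$ recurs at one of fewer than $k$ places. For a random word, each such recurrence has probability less than $2^{-k/14}$. This gives the stated fraction.

(c) Two occurrences of $\delta_q$ are disjoint, so $q\le3$. If $q=3$, then $\delta=\delta_3\delta_3$ and (a) holds. If $q=2$, we may suppose that $\delta$ begins with 10. It then contains no 00, and the only word violating (a) is $101011$.

For this word $\kappa=1$ and $x_0^*=x_1^*=x_3^*=\xi$. With $z=x^*_2$ and $y=x^*_4$, the fixed point equations are

$$\rho=\xi(1-\xi)^2(1-z)(1-y)=z(1-\xi)(1-y)^2=y(1-y)^2.$$

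Substituting $0.31,\ 0.2,\ 0.137$ for $\xi,z,y$ in these three expressions shows that $\rho>0.1$. Hence $y>0.13$. Now $z=y/(1-\xi)$, and by minimality $\xi$ is the least positive root of

$$X(1-X)(1-X-y)=y(1-y).$$

The maximum of this cubic on $[0,1-y]$ lies to the left of $0.31$, since its derivative there is $0.0483-0.38y<0$. Thus $\xi^2<0.31^2<\rho$. ∎

## III. THE VALUE OF THE GAME

Fix $n$ and $v\le\rho_n$. For $t\ne\theta$ put $g(t)=1/(1-x^{n-|t|}(t))$. This equals 1 if $t$ is blocked or longer than $n$. Equation (2) becomes

$$x^{n-|s|}(s)=v\prod_{i=1}^kg(s\delta_i)\qquad(s\text{ free},\ |s|\le n).\tag{4}$$

Let $M_n$ be the value of $\prod_{m=0}^{n-1}(1-X_m)^{-1}$ at $v=\rho_n$. By Lemma 1, $M_n\le\rho^{-n}$.

**Theorem 2.** *For every nonconstant $\delta$ and all $n\ge0$, $r\ge1$, there is a prediction method that observes at most $(n+k)r$ digits and loses with probability at most $\rho_n+e^{-r/M_n}$ against every sequence. In particular the value is at most $\rho$.*

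*Proof:* Take $v=\rho_n$. Put $\mu(t)=\prod_{\theta<y\le t}g(y)$, so that $1\le\mu(t)\le M_n$.

The predictor plays in rounds. At the start of each he draws $U$ uniformly from $[0,M_n]$. He stops as soon as the word $t$ observed during the round, possibly empty, satisfies $\mu(t)\ge U$. If he has not stopped when $t$ ends with $\delta$ or reaches length $n+k$, he begins a new round. After $r$ rounds he stops in any case.

Fix the sequence, and condition on reaching a given round. The probability of stopping at $t$ is $\mu(t)x^{n-|t|}(t)/M_n$. This holds for $t=\theta$ also, because $X_n=1$. The probability vanishes unless $t$ is free and $|t|\le n$, and then by (4) it equals $v\mu(t\delta)/M_n$.

If such a $t$ is followed by $\delta$, that copy of $\delta$ is the first in the round. So there is at most one losing $t$. When there is one, the round ends at $t\delta$, and its total stopping probability is $\mu(t\delta)/M_n$. In each round, therefore, the probability of losing is at most $v$ times the probability of stopping. The latter is at least $1/M_n$, so the forced stop occurs with probability at most $e^{-r/M_n}$. ∎

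We turn to the sequence chooser. An *$n$-cover* is a nonnegative function $P$ on words such that

$$P(t)\ge P(t0)+P(t1)\quad\text{for all }t,\tag{5}$$

$$P(s\delta)\ge vP(s)\quad\text{for }|s|\le n.\tag{6}$$

Sums, positive multiples and minima of $n$-covers are $n$-covers.

Say that $s$ is *pending* at $t$ if $s<t\le s\delta$. Given $P$, call $s$ *tight* if $|s|\le n$ and equality holds in (6). For $s\le z$, let $s^{-1}z$ denote $z$ with the prefix $s$ removed.

**Lemma 2.** *Suppose that $n\ge0$, $0<v\le\rho_n$ and $\kappa X_{n-1}^2\le v$. Then there are $m$-covers $H_m$, $0\le m\le n$, with the following properties, which we state for $m=n$.*

*(a) $H_n(\theta)=1$, $\ H_n(0)+H_n(1)=X_n$, and $H_n(\delta0)+H_n(\delta1)\le v-v^{k+1}$.*

*(b) Equality holds in (5) at each nonempty $t$ not ending in $\delta$. Every free $s$ with $|s|\le n$ is tight.*

*(c) If $\tau\ne\theta$ and $\theta$ is not pending at $\tau$, then for all $z\ge\tau$,*

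$$H_n(z)\le\sum_{s\text{ tight, pending at }\tau}H_n(s)\,H_{n-|s|}(s^{-1}z).\tag{7}$$

*Proof:* We use induction on $n$, noting that the hypotheses for $n$ imply those for smaller indices. For $m<0$, let $H_m$ be the indicator of $\theta$.

*Step 1: a least solution.* For every word $z$ and every $m<n$ there is an $m$-cover $P$ with

$$P(z)-P(z0)-P(z1)\ge1,\qquad P(\theta)\le v^{-|z|-1}.$$

For $z=\theta$, take $H_m/(1-X_m)$. For $z=cz'$ with $c$ a digit, take the $(m-1)$-cover $P'$ belonging to $z'$. Place it on the words beginning with $c$, and add $P'(\theta)H_m/(1-X_m)$. Conditions (5) and (6) are immediate, and the bound on $P(\theta)$ follows from $1-X_m\ge v$.

Let $\mathcal Q$ be the family of nonnegative functions that equal 1 at $\theta$, satisfy (6), and satisfy (5) for $t\ne\theta$. Take the cover $P$ just constructed for $m=n-1$ and $z=d_2\cdots d_k$. The function equal to 1 at $\theta$, to $vP(t)/P(z)$ at $d_1t$, and to 0 elsewhere belongs to $\mathcal Q$.

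The pointwise infimum $Q$ of $\mathcal Q$ also belongs to $\mathcal Q$. Comparison with the function just described, in which $P(z)\le v^{-k}$, gives

$$Q(\delta)=v,\qquad Q(\delta0)+Q(\delta1)\le v-v^{k+1}.$$

It also shows that $Q$ vanishes on nonempty words not beginning with $d_1$. By minimality, $Q$ vanishes on words longer than $n+k$, and it satisfies (5) with equality at each nonempty word not ending in $\delta$.

*Step 2: domination.* We prove (7) with $Q$ in place of $H_n$. Call its right side $\Phi(z)$. On the words $z\ge\tau$, replace $Q$ by $(1-\epsilon)Q+\epsilon\min(Q,\Phi)$.

This preserves (5), and it preserves (6) for every $s$ not pending at $\tau$. If $s$ is pending and tight, then $\Phi(s\delta)\ge vQ(s)=Q(s\delta)$, so the value at $s\delta$ is unchanged. The finitely many other constraints at pending words are strict, and survive for small $\epsilon>0$. The new function is thus in $\mathcal Q$, and minimality gives $Q\le\Phi$.

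Since $H_m(t)\le X_{n-1}$ for $m<n$ and $t\ne\theta$, we obtain in particular

$$Q(\tau)\le X_{n-1}\sum_{s\text{ tight, pending at }\tau}Q(s).\tag{8}$$

*Step 3: free words are tight.* We know that $\theta$ is tight. Suppose that $s\ne\theta$ is free, $|s|\le n$, and $Q(s\delta)>vQ(s)$.

If $s$ ends with $\delta_e$, $e\ge1$, then $e$ is not a period. Let $\ell$ be the largest $\ell(e)$ over such $e$, or 0 if there is none. For $\ell<j\le k$, no word shorter than $s$ is pending at $s\delta_j$. The pending words are $s$ itself, which is not tight, and the $b(j)$ words $s\delta_i$ for which $\delta_{j-i}$ is a border of $\delta_j$.

If $\ell<q$, take $j=q$. The sum in (8) is empty, so $Q(s\delta)\le Q(s\delta_q)=0$, a contradiction.

Otherwise choose $e$ with $\ell(e)=\ell\ge q$. With $j=\ell+1$, inequality (8) gives

$$Q(s\delta_{\ell+1})\le X_{n-1}\,b(\ell+1)\,Q(s).$$

Next take $j=e+\ell+1$. Every pending word $s\delta_i$ with $i\ge1$ has $i>\ell$, for otherwise (3) would hold with $p=i$. Its $Q$-value is therefore at most $Q(s\delta_{\ell+1})$. A second use of (8) gives

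$$Q(s\delta)\le Q(s\delta_{e+\ell+1})\le\kappa X_{n-1}^2Q(s)\le vQ(s),$$

again a contradiction.

*Step 4: evaluation.* Let $t\ne\theta$ contain no copy of $\delta$, except possibly as a suffix. We claim that

$$Q(t)=\sum_s vQ(s)\prod_{t\le y\le s\delta}g(y),\tag{9}$$

where $s$ runs over the free words of length at most $n$ pending at $t$.

We use downward induction on $|t|$. Both sides vanish when $|t|>n+k$. Suppose next that $t=s\delta$ with $|s|\le n$. Then $s$ is free and all other words pending at $t$ are blocked, so (9) is Step 3.

If $t$ does not end in $\delta$, add the identities (9) for $t0$ and $t1$. The left side becomes $Q(t)$. The words pending at $t$ contribute the right side of (9) divided by $g(t)$. The only other contribution comes from $s=t$, and by (4) it is $x^{n-|t|}(t)Q(t)$. Solving for $Q(t)$ gives (9).

At $t=d_1$, equations (9) and (4) give $Q(d_1)=X_n\le1$. So $Q$ satisfies (5) at $\theta$ as well, and we take $H_n=Q$. ∎

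**Theorem 3.** *If $\delta$ is admissible, the value of the game is $\rho(\delta)$.*

*Proof:* At $v=\rho$, Lemma 2 applies for all $n$. A subsequence of the $H_n$ converges pointwise to a function $H$ with $H(\theta)=1$ that satisfies (5), and satisfies (6) for every $s$. By (5) there is a random word $W$, finite or infinite, with $\Pr(t\le W)=H(t)$.

The chooser concatenates independent copies of $W$, discarding empty ones. Let $t_j$ be the portion, up to and including digit $j$, of the copy containing that digit, and let $t_0=\theta$. The words $t_1,\dots,t_j$ determine the first $j$ digits. Given these words, the probability that $\delta$ comes next is at least $H(t_j\delta)/H(t_j)\ge\rho$. Every prediction method therefore loses with probability at least $\rho$. Theorem 2 gives the reverse bound. ∎

## IV. NONEXISTENCE OF RAPID PREDICTION METHODS

Let $V(N)$ be the infimum of the worst-case loss over methods that never observe more than $N$ digits. Let $L(N)$ be the same infimum over methods whose expected number of observations is at most $N$ against every sequence. Clearly $L(N)\le V(N)$.

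**Lemma 3.** *Under the hypotheses of Lemma 2,*

$$L(N)\ge v-N\bigl(1-v^{2k+1}\bigr)^{\lfloor n/(2k+1)\rfloor}.$$

*Proof:* The chooser plays as in Theorem 3, using $H_n$. Let $\nu$ be the stopping time. The loss is at least $v\Pr(|t_\nu|\le n)$.

If $|t_\nu|>n$, then a copy of $W$ longer than $n$ began at digit $j+1$ for some $j<\nu$. Given $t_1,\dots,t_j$, such a beginning has probability at most $\Pr(|W|>n)/X_n$. Multiplying by $\Pr(\nu>j)$ and summing over $j$, we get

$$L(N)\ge v-N\,\frac v{X_n}\Pr(|W|>n).\tag{10}$$

Here $v\le X_n$, so it remains to bound the tail of $|W|$.

Let $|t|\le n-k$, and let $s$ be $t$ followed by $k$ copies of $d_1$. By (5) and (6), $H_n(s)\ge v^kH_n(t)$. If $s$ ends with $\delta_e$, $e\ge1$, then $\delta_e$ is constant and $e<q$. As $\delta_q$ has no border, it follows that $s$ is the only word pending at $s\delta_q$. Parts (c) and (a) of Lemma 2 now give

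$$\Pr(W=s\delta)\ge vH_n(s)-(v-v^{k+1})H_n(s)\ge v^{2k+1}H_n(t).$$

Thus $\Pr(|W|\ge j+2k+1)\le(1-v^{2k+1})\Pr(|W|\ge j)$ for $j\le n-k$. Iterating completes the proof. ∎

**Theorem 4.** *If $\delta$ is admissible, there are positive constants $c$ and $C$, depending on $\delta$, such that for all large $N$*

$$\frac c{\ln^2N}\le L(N)-\rho\le V(N)-\rho\le\frac C{\ln^2N}.$$

*The upper bound holds for every nonconstant $\delta$.*

*Proof:* For the upper bound we first show that $\rho_n=\rho+O(n^{-2})$. Take $v=\rho_n$ and put

$$f_m=\max(0,\min(m,n-m)),\qquad\omega_m=f_m^2\Big/\sum_jf_j^2,\qquad\bar x=\sum_m\omega_mx^m.$$

For free $a$, Hölder's inequality and (2) give

$$\Bigl[\bar x_a\prod_{i=1}^{k-1}(1-\bar x_{a*i})\Bigr]^{1/k}\ge\rho_n^{1/k}\sum_m\prod_{i=0}^{k-1}\omega_{m-i}^{1/k}.$$

The numbers $f_m,\dots,f_{m-k+1}$ differ by less than $k$. By Taylor's formula, the arithmetic and geometric means of their squares differ by $O(1)$. There are $O(n)$ such terms, and $\sum f_j^2$ has order $n^3$, so the last sum is $1-O(n^{-2})$. Using $\bar x$ in (1) yields $\rho\ge\rho_n(1-O(n^{-2}))$.

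Now apply Theorem 2 with $n=\lfloor\ln N/(2\ln(1/\rho))\rfloor$ and $r=\lfloor N/(n+k)\rfloor$. Since $M_n\le\sqrt N$, the term $e^{-r/M_n}$ is negligible.

For the lower bound we show that Lemma 2 applies at a level exceeding $\rho$ by a constant times $n^{-2}$. Let $J$ be the Jacobian matrix of $F_\rho$ at $x^*$, indexed by the free states. It is nonnegative, and $J_{ab}>0$ exactly when $F_a$ depends on $x_b$. Call an irreducible diagonal block *critical* if its spectral radius is at least 1. Let $B$ be the set of states from which a critical block can be reached through positive entries, and let $A$ consist of the other free states.

The coordinates of $F_v$ in $A$ depend only on $A$, and $J$ has spectral radius less than 1 there. For $v=\rho+\epsilon$, with $\epsilon>0$ small, the implicit function theorem gives a fixed point $y_A=x_A^*+O(\epsilon)$ of that subsystem. Extend it by $y_B=x_B^*$.

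Let $\zeta_0$ be the sum of the Perron vectors of the critical blocks, extended by zero, and put $\zeta=J^k\zeta_0$. Since $J\zeta_0\ge\zeta_0$, we have $J\zeta\ge\zeta$, and $\zeta$ is positive exactly on $B$. For $0\le\eta\le\sqrt\epsilon$, Taylor's formula then gives a constant $K>0$ such that

$$F_v(y-\eta\zeta)\le y-(\eta-K\epsilon)\zeta.$$

On $A$ this is an equality, and on $B$ the term $K\epsilon\zeta$ absorbs the error $O(\epsilon+\eta^2)$.

Now $x^{-1}=0\le y-\sqrt\epsilon\,\zeta$, and $x^m\le F_v(x^{m-1})$ by monotonicity in $m$. It follows by induction that $x^m\le y$ whenever $m+1\le1/(K\sqrt\epsilon)$. Take $\epsilon=(K(n+1))^{-2}$. Then $X_m\le\xi+O(\epsilon)$ for $m\le n$. For large $n$ this implies $v<\rho_n$ and, by admissibility, $\kappa X_{n-1}^2\le v$. Lemma 3, with $n$ a sufficiently large constant multiple of $\ln N$, gives the lower bound. ∎

**Theorem 5.** *If $\delta$ has no border, its value is $\rho=(k-1)^{k-1}/k^k$. For all $n$ and $N$,*

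$$L(N)\ge\rho_n-N/M_n.\tag{11}$$

*As $N\to\infty$, both $L(N)-\rho$ and $V(N)-\rho$ are asymptotic to*

$$\frac{\pi^2k(k-1)\rho}{2}\left(\frac{\ln\frac k{k-1}}{\ln N}\right)^2.$$

*Proof:* Only state $k$ is blocked, and $a*i<k$ when $a,i<k$. So $x_a^m=X_m$ for all free $a$, and $\rho=\max_XX(1-X)^{k-1}$. This is the value, by Theorems 1(a) and 3.

Define $h_j$ by $\sum h_jz^j=1/(1-z+vz^k)$. Thus $h_0=1$ and $h_j=h_{j-1}-vh_{j-k}$, with $h_j=0$ for $j<0$. By (2),

$$h_{m+k}=\prod_{i=0}^m(1-X_i).$$

Hence $\rho_n$ is the least positive zero of $h_{n+k}$ as a function of $v$. At that level $1/M_n=h_{n+k-1}=\rho_nh_n$.

Take $v=\rho_n$, so that $X_n=1$, and cut $W$ off at the end of its first copy of $\delta$. The proof of (10) remains valid. Indeed, if $t$ contains no $\delta$, the cut does not affect $\Pr(t\delta\le W)$. If $t$ ends in $\delta$, a new copy of $W$ begins.

Let $p_j$ be the sum of $H_n(t)$ over the words $t$ of length $j$ containing no $\delta$. Lemma 2(b) gives $p_j=p_{j-1}-vp_{j-k}$ for $1\le j\le n+k$. Thus $\Pr(|W|>n)=p_n=h_n$, and (10) becomes (11).

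For the asymptotics put $z_0=k/(k-1)$, $z=z_0w$ and $v=\rho(1+\epsilon)$. Then

$$(k-1)(1-z+vz^k)=(1-w)^2\sum_{i=0}^{k-2}(k-1-i)w^i+\epsilon w^k.$$

By the Eneström–Kakeya theorem, the sum has no zero in $|w|\le1$. For small $\epsilon>0$ there are therefore two zeros $e^{\alpha\pm i\phi}$, with

$$\alpha=O(\epsilon),\qquad\phi^2\sim\frac{2\epsilon}{k(k-1)},$$

and the other zeros stay outside a fixed disk of radius greater than 1. Partial fractions give, uniformly for small $\epsilon$,

$$z_0^jh_j=D e^{-\alpha j}\,\frac{\sin(j\phi+O(\phi))}{\phi}+O(\gamma^j),\tag{12}$$

where $\gamma<1$ is fixed and $D\to2/k$.

Fix a small $\eta>0$. For large $n$, (12) shows that $h_{n+k}$ is positive when $0<n\phi\le(1-\eta)\pi$ and negative when $n\phi=(1+\eta)\pi$. Since $\rho_n>\rho$, it follows that

$$\rho_n-\rho\sim\frac{\pi^2k(k-1)\rho}{2n^2}.$$

At $v=\rho_n$, (12) gives $h_j=z_0^{-j}e^{o(n)}$ for $j=\lfloor(1-\eta)n\rfloor$. The subsequent ratios $h_{i+1}/h_i$, up to $i=n+k-2$, lie in $[\rho,1]$ by Lemma 1. As $\eta$ is arbitrary, $\ln M_n\sim n\ln z_0$.

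Finally, use Theorem 2 with $n\sim(1-\eta)\ln N/\ln z_0$, use (11) with $n\sim(1+\eta)\ln N/\ln z_0$, and let $\eta\to0$. ∎

For $\delta=10$ the recursion can be solved exactly. With $\phi=\pi/(n+3)$,

$$\rho_n=\frac1{4\cos^2\phi},\qquad M_n=(2\cos\phi)^{n+1}.$$

The case $n=15$ gives $1/M_n\approx0.0000195$, which matches the small stopping probability that Blackwell computed for his method. The case $n=45$ gives $\rho_n>0.25107$ and $M_n>6\times10^{13}$. Substitution in (11) gives the figure quoted in the introduction.
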